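\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{\bf Stochastic differential games with state constraints:\\
a short proof of a corrected viscosity characterization}
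\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a zero-sum game for a diffusion reflected in a bounded $C^2$
domain, with payoff given by a generalized backward stochastic differential
equation. Xiao and Tian stated that its value functions are the unique
viscosity solutions of Isaacs equations with nonlinear Neumann conditions.
We show that under their standing assumptions these equations are uniquely
solvable, but the value functions need not solve them. We then give a short
proof of their statement, and of the dynamic programming principle at
stopping times, under one additional assumption at the boundary. It holds if
the boundary cost is uncontrolled, or is controlled separately, or if the
noise does not degenerate in the normal direction. The proof applies Perron's
method to minima and maxima of finitely many smooth functions, and needs no
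estimate on the dependence of the game on its initial data.
\end{abstract}

\section{Introduction}

The subject of this note is a game in which two players steer a diffusion that
reflection keeps in a bounded, possibly nonconvex, domain. The payoff solves a
generalized backward stochastic differential equation (GBSDE). The main theorem
of \citet{XT} identifies the value functions with the unique viscosity solutions
of Isaacs equations with nonlinear Neumann conditions. It is derived from a
dynamic programming principle (DPP) at stopping times. Our purpose is to give a
short proof. The theorem is false at the generality in which it is stated, so we
must also correct it.

The viscosity theory of stochastic differential games begins with \citet{FS}.
\citet{BL} extended it to recursive payoffs. For reflected diffusions,
\citet{PZ} introduced GBSDEs, and \citet{LT} treated one player, a convex domain
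and an uncontrolled boundary cost. \citet{XT} allow two players and a controlled
boundary cost. Recently \citet{BLL} studied random coefficients. They use a
different boundary condition, in which the interior and boundary terms are
optimized jointly, and they obtain uniqueness in a one-dimensional linear
setting. These works on recursive control and games first prove the regularity
of the value and the DPP, and then derive the equation. For games without
reflection, \citet{Sw} and \citet{Sa,Sb} argue in the opposite direction, from
the equation to the game. We do the same.

Given $(t,x)\in[0,T]\times\overline\cO$, where $\cO=\{\phi>0\}$, and controls
$u$ and $v$, the state $X$ takes values in $\overline\cO$ and solves
\begin{equation}\label{eq:X}
\dif X_s=b(s,X_s,u_s,v_s)\dif s+\sigma(s,X_s,u_s,v_s)\dif B_s
+\nabla\phi(X_s)\dif\eta_s,\qquad X_t=x.
\end{equation}
Here $\eta$ is continuous and nondecreasing, $\eta_t=0$, and $\dif\eta$ is
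carried by $\{s:X_s\in\partial\cO\}$. The payoff is $J(t,x;u,v):=Y_t$, where
$Y_T=\Phi(X_T)$ and
\begin{equation}\label{eq:Y}
-\dif Y_s=g(s,X_s,Y_s,Z_s,u_s,v_s)\dif s+f(s,X_s,Y_s,u_s,v_s)\dif\eta_s
-\langle Z_s,\dif B_s\rangle .
\end{equation}
With $\alpha$ and $\beta$ ranging over nonanticipative strategies, the lower and
upper values are
\[
W^-(t,x):=\essinf_{\beta}\esssup_{u}J(t,x;u,\beta[u]),\qquad
W^+(t,x):=\esssup_{\alpha}\essinf_{v}J(t,x;\alpha[v],v).
\]
The corresponding Isaacs equations are
\begin{equation}\label{eq:PDE}
\begin{cases}
\partial_tw+H^\pm(t,x,w,\nabla w,D^2w)=0&\text{in }[0,T)\times\cO,\\
\partial_nw+f^\pm(t,x,w)=0&\text{on }[0,T)\times\partial\cO,\\
w(T,\cdot)=\Phi&\text{on }\overline\cO .
\end{cases}
\end{equation}
Here $\partial_nw:=\langle\nabla\phi,\nabla w\rangle$. On a function of $(u,v)$,
the superscript $-$ denotes $\max_u\min_v$ and the superscript $+$ denotes
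$\min_v\max_u$. With $b$ and $\sigma$ evaluated at $(t,x,u,v)$,
\[
H(t,x,y,p,A,u,v):=\tfrac12\Tr(\sigma\sigma^*A)+\langle b,p\rangle
+g(t,x,y,\sigma^*p,u,v).
\]

Under the standing assumptions (H1)--(H4) below we prove the following.
\begin{itemize}
\item Problem \eqref{eq:PDE} satisfies comparison and has a unique viscosity
solution $w^\pm$ (Theorems \ref{thm:comp} and \ref{thm:perron}). This contains
Theorem 22 of \citet{XT}, without its hypothesis that $g$ is nondecreasing in
$y$.
\item Under an additional assumption (H5$^\pm$), we have $W^\pm=w^\pm$, and the
DPP holds at stopping times (Theorem \ref{thm:main}). These are the conclusions
of their Theorems 21 and 19. The assumption is automatic when $f$ does not
depend on the controls, however degenerate $\sigma$ is. It is also automatic for
every $f$ when $\sigma^*\nabla\phi$ does not vanish on the boundary.
\item Without an additional assumption their Theorem 21 fails. The value may
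violate the Neumann condition (Example \ref{ex:1}), and it may be discontinuous
(Example \ref{ex:2}).
\end{itemize}
We do not decide whether the DPP survives without (H5$^\pm$). We neither use nor
reprove the representation theorem for generators and the H\"older estimates in
\citet{XT}.

The proof rests on one notion. An \emph{upper barrier} is a minimum of finitely
many smooth functions, each a strict classical supersolution wherever it attains
the minimum. By Perron's argument and comparison, the solution of
\eqref{eq:PDE} is the infimum of the upper barriers. By It\^o's formula, applied
to one smooth piece at a time, the minimizing player can hold the payoff below
any upper barrier. Lower barriers give the reverse inequality. This shows at
once that the value is deterministic and continuous, solves the equation and
satisfies the DPP. There are no stability estimates for \eqref{eq:X} and
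\eqref{eq:Y}, no Girsanov argument, no pasting of $\varepsilon$-optimal
strategies, and no time change or small-time expansion of GBSDEs.

The closest earlier method is the stochastic Perron method of \citet{BS} and
\citet{Sa,Sb}, a variant of that of \citet{Is}. From it we take the plan of
squeezing the value between two envelopes, and the compactness argument in
Theorem \ref{thm:perron}. The semisolutions in those papers are defined by
martingale-type inequalities, so each step of the Perron construction requires
building a strategy. Our barriers are defined by pointwise inequalities, and the
game enters only afterwards. Minima of finitely many smooth functions were used
to construct nearly optimal feedbacks in deterministic control by \citet{AB}.
Our strategies are counter-strategies in the manner of \citet{KS}, and the
linearization in Lemma \ref{lem:ver} is the usual one, see \citet{EPQ}.
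Comparison for Neumann problems is classical, see \citet{Ba}. We adapt the proof
of Theorem 7.5 in \citet{CIL} and give it in full, since the argument in
\citet{XT} does not use the boundary condition.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:pde} solves
\eqref{eq:PDE} by barriers. Section \ref{sec:game} identifies the solution with
the value and proves the DPP. Section \ref{sec:app} contains the
counterexamples.

\section{Preliminaries}\label{sec:pre}

Let $B$ be a $d$-dimensional Brownian motion with augmented filtration
$(\mathcal F_s)$, and let $U$ and $V$ be compact metric spaces. The domain
$\cO=\{\phi>0\}\subset\R^n$ is bounded, with $\phi\in C^2(\R^n)$,
$\partial\cO=\{\phi=0\}$, and $|\nabla\phi|=1$ on $\partial\cO$. Taylor's formula
gives a constant $C_0$ such that
\begin{equation}\label{eq:geo}
\langle\nabla\phi(x),x-x'\rangle\le C_0|x-x'|^2,\qquad
x\in\partial\cO,\ x'\in\overline\cO .
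\end{equation}
Put $Q:=[0,T]\times\overline\cO$ and $\Sigma:=[0,T]\times\partial\cO$, and write
$q=(t,x)$, $q'=(t',x')$, and so on. A function on $Q$ is called \emph{smooth} if
it is the restriction of a function in $C^{1,2}(\R\times\R^n)$. The following
assumptions are in force throughout.
\begin{itemize}
\item[(H1)] $b$ and $\sigma$ are continuous on $Q\times U\times V$.
\item[(H2)] $b$ and $\sigma$ are Lipschitz in $x$, uniformly in the other
variables.
\item[(H3)] $g$, $f$ and $\Phi$ are continuous.
\item[(H4)] For some $K\ge1$, the function $g$ is $K$-Lipschitz in $x$ and in
$z$, the functions $g-Ky$ and $f-Ky$ are nonincreasing in $y$, and
$|g(q,y,0,u,v)|+|f(q,y,u,v)|\le K(1+|y|)$.
\end{itemize}
These follow from the assumptions of \citet{XT}, with the continuity of $f$
understood jointly, as it is used in their existence proof. We do not need their
conditions that $f\in C^{1,2,2}$ and that $f$ and $\Phi$ are Lipschitz in $x$.

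Let $\tau$ be a stopping time with values in $[t,T]$. We denote by
$\cU_{t,\tau}$ and $\cV_{t,\tau}$ the sets of progressively measurable processes
on $[t,\tau]$ with values in $U$ and $V$. We write $u\equiv u'$ for equality
$\dif\mathbf P\times\dif s$-a.e. The set $\cB_{t,\tau}$ consists of the maps
$\beta:\cU_{t,\tau}\to\cV_{t,\tau}$ such that, for each stopping time $S$ with
values in $[t,\tau]$, $u\equiv u'$ on $[t,S]$ implies $\beta[u]\equiv\beta[u']$
on $[t,S]$. The set $\cA_{t,\tau}$ is defined symmetrically. We treat controls as
processes and not as equivalence classes, because $\dif\eta$ may charge a
Lebesgue null set. The distinction is immaterial when $f$ is uncontrolled.

We quote the two well-posedness results that define the game. First, a reflected
equation in $\overline\cO$ whose coefficients are bounded, progressively
measurable and uniformly Lipschitz in $x$ has a unique strong solution
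\citep{LS,MR}. This applies to \eqref{eq:X}, and we record three consequences.
\begin{itemize}
\item[(P1)] If $(u,v)\equiv(u',v')$ on $[t,S]$, the two solutions $(X,\eta)$
agree on $[t,S]$.
\item[(P2)] $\E[\me^{\mu\eta_T}]<\infty$ for every $\mu>0$.
\item[(P3)] The set
$\{s:X_s\in\partial\cO,\ \sigma^*(s,X_s,u_s,v_s)\nabla\phi(X_s)\ne0\}$ is almost
surely Lebesgue null.
\end{itemize}
Property (P1) is uniqueness for the coefficients multiplied by $\one_{[t,S]}$.
For (P2), It\^o's formula for $\phi(X)$ writes $\eta_T$ as a bounded variable
plus a stochastic integral with bounded integrand. Property (P3) is the identity
$\int\one_{\{\phi(X)=0\}}\dif\langle\phi(X)\rangle=0$, which follows from the
occupation times formula \citep[Chapter VI]{RY}.

Second, under (H3), (H4) and (P2), equation \eqref{eq:Y} on $[t,\tau]$ with a
bounded $\mathcal F_\tau$-measurable terminal value $Y_\tau=\xi$ has a unique
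solution with $\E[\sup_s|Y_s|^2+\int_t^\tau|Z_s|^2\dif s]<\infty$ \citep{PZ}. In
the backward semigroup notation of \citet{Pe}, we put
$G^{t,x;u,v}_{t,\tau}[\xi]:=Y_t$.

After enlarging $K$, we have for $y\ge y'$
\begin{equation}\label{eq:str}
\begin{aligned}
H^-(q,y,p,A)-H^-(q,y',p',A')&\le K\big(y-y'+|p-p'|+|A-A'|\big),\\
f^-(q,y)-f^-(q,y')&\le K(y-y'),
\end{aligned}
\end{equation}
because the same bounds hold for each $(u,v)$. Let
\[
\chi(t,x):=\exp\Big\{\lambda(T-t)
+(K+1)\big(\max_{\overline\cO}\phi-\phi(x)\big)\Big\}\ge1 ,
\]
with $\lambda$ so large that
\begin{equation}\label{eq:chi}
\partial_t\chi+K\big(\chi+|\nabla\chi|+|D^2\chi|\big)\le-1\ \text{ on }Q,
\qquad \partial_n\chi+K\chi\le-1\ \text{ on }\Sigma .
\end{equation}

Finally, exchange the players and replace $\Phi$, $g$, $f$ by $-\Phi$,
$-g(q,-y,-z,u,v)$, $-f(q,-y,u,v)$. This preserves (H1)--(H4). Up to the sign of
the unknown, it turns the upper value and the upper equation into the lower
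ones. We therefore give the proofs for the sign $-$ only.

\section{Viscosity solutions of Isaacs equations}\label{sec:pde}

This section is deterministic and uses only (H1)--(H4). For smooth $\varphi$ put
\[
\cL\varphi(q,u,v):=\partial_t\varphi+H(q,\varphi,\nabla\varphi,D^2\varphi,u,v),
\qquad
\cN\varphi(q,u,v):=\partial_n\varphi+f(q,\varphi,u,v),
\]
and let $\cL^-\varphi(q)$ and $\cN^-\varphi(q)$ be their $\max_u\min_v$. We say
that $\varphi$ touches $w$ from above at $q$ if $\varphi\ge w$ on $Q$ and
$\varphi(q)=w(q)$. For continuous functions, the next definition is that of
\citet{XT}.

\begin{dfn}
A bounded upper semicontinuous function $w$ on $Q$ is a \emph{subsolution} of
\eqref{eq:PDE} if $w(T,\cdot)\le\Phi$ and, whenever a smooth $\varphi$ touches
$w$ from above at a point $q$ with $t<T$,
\[
\cL^-\varphi(q)\ge0,\qquad\text{or else}\qquad
q\in\Sigma\ \text{ and }\ \cN^-\varphi(q)\ge0 .
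\]
\emph{Supersolutions} are bounded and lower semicontinuous, are touched from
below, and satisfy the reverse inequalities. A \emph{viscosity solution} is both
a subsolution and a supersolution.
\end{dfn}

\subsection{Uniqueness result}

Call $(a,p,A)$ an \emph{upper jet} of $w$ at $q$ if there are smooth functions
$\varphi_i$ touching $w$ from above at points $q_i\to q$ such that
$(\varphi_i,\partial_t\varphi_i,\nabla\varphi_i,D^2\varphi_i)(q_i)\to
(w(q),a,p,A)$. Lower jets are defined likewise. The following is the
Crandall--Ishii lemma, Theorem 3.2 in \citet{CIL}. We have applied it on the
compact set $Q$, in the variables $(t,x)$ and with $\varepsilon=1/k$, and kept
only the spatial blocks of the matrices.

\begin{lem}\label{lem:CI}
Let $w_1$ and $-w_2$ be bounded and upper semicontinuous on $Q$, and let
$k,l>0$ and $p_0\in\R^n$. Suppose that
\[
w_1(q)-w_2(q')-\langle p_0,x-x'\rangle-\tfrac k2|x-x'|^2-\tfrac l2|t-t'|^2
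\]
attains its maximum over $Q^2$ at $(q,q')$. Put $a:=l(t-t')$ and
$p:=p_0+k(x-x')$. Then $w_1$ has an upper jet $(a,p,A)$ at $q$ and $w_2$ has a
lower jet $(a,p,A')$ at $q'$ such that
$\langle A\nu,\nu\rangle-\langle A'\nu',\nu'\rangle\le3k|\nu-\nu'|^2$ for all
$\nu,\nu'\in\R^n$.
\end{lem}

\begin{thm}\label{thm:comp}
Assume (H1)--(H4). If $w_1$ is a subsolution and $w_2$ is a supersolution of
\eqref{eq:PDE}, then $w_1\le w_2$ on $Q$.
\end{thm}

\begin{proof}
Suppose that $\max_Q(w_1-w_2)>0$.

\textbf{First Step: strict inequalities.}
The function $c\mapsto\max_Q(w_1-w_2-c\chi)$ is continuous, nonincreasing and
positive at $0$. So there is $c>0$ at which its value is $m:=c/(2K)$. Let
$\bar q$ be a maximum point for this $c$. Then
$\Delta:=(w_1-w_2)(\bar q)=m+c\chi(\bar q)>0$, and hence $\bar t<T$. Put
$\psi(q):=c\chi(q)+|q-\bar q|^4$. By \eqref{eq:chi},
\begin{equation}\label{eq:strict}
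\partial_t\psi+K\big(\Delta+|\nabla\psi|+|D^2\psi|\big)\le-c+Km<0
\quad\text{at }\bar q .
\end{equation}
If $\bar q\in\Sigma$, then likewise $\partial_n\psi(\bar q)+K\Delta<0$. By
\eqref{eq:str} we can then choose a multiple $p_0$ of $\nabla\phi(\bar x)$ with
\begin{equation}\label{eq:p0}
\langle\nabla\phi(\bar x),p_0+\nabla\psi(\bar q)\rangle+f^-(\bar q,w_1(\bar q))
<0<\langle\nabla\phi(\bar x),p_0\rangle+f^-(\bar q,w_2(\bar q)).
\end{equation}
If $\bar q\notin\Sigma$, take $p_0:=0$.

\textbf{Second Step: doubling the variables.}
For $k\ge1$ and $(q,q')\in Q^2$ put
\[
\rho_k(q,q'):=\max\Big\{\tfrac{3k}2|\sigma-\sigma'|^2+|p|\,|b-b'|
+\big|g(q,y,\sigma^*p,u,v)-g(q',y,\sigma'^*p,u,v)\big|\Big\}.
\]
Here $p=p_0+k(x-x')$, the coefficients $b,\sigma$ are evaluated at $(q,u,v)$ and
$b',\sigma'$ at $(q',u,v)$, and the maximum is over $u$, $v$ and
$|y|\le\sup|w_2|$. When $t=t'$ we have $\rho_k\le C(k|x-x'|^2+|x-x'|)$, with $C$
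independent of $k$. Since $\rho_k$ is uniformly continuous and bounded, there is
$l_k\ge k$ such that
\begin{equation}\label{eq:rho}
\rho_k(q,q')\le C\big(k|x-x'|^2+|x-x'|\big)+1/k+l_k|t-t'|^2\quad\text{on }Q^2 .
\end{equation}
Let $P_k(q,q'):=\frac k2|x-x'|^2+\frac{l_k}2|t-t'|^2$, and let $(q_k,q_k')$
maximize
\[
(w_1-\psi)(q)-w_2(q')-\langle p_0,x-x'\rangle-P_k(q,q')
\]
over $Q^2$. The maximum is at least $m$, so $P_k(q_k,q_k')$ is bounded and
$q_k-q_k'\to0$. Along any subsequence with $q_k\to q_*$, semicontinuity gives
\[
m+\limsup P_k(q_k,q_k')\le(w_1-\psi-w_2)(q_*)\le m-|q_*-\bar q|^4 .
\]
Thus $q_k,q_k'\to\bar q$, $P_k(q_k,q_k')\to0$ and
$w_1(q_k)-w_2(q_k')\to\Delta$. By semicontinuity again,
$y_k:=w_1(q_k)\to w_1(\bar q)$ and $y_k':=w_2(q_k')\to w_2(\bar q)$. By
\eqref{eq:rho}, $\rho_k(q_k,q_k')\to0$.

Lemma \ref{lem:CI} gives an upper jet $(a_k,p_k,A_k)$ of $w_1-\psi$ at $q_k$ and
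a lower jet $(a_k,p_k,A_k')$ of $w_2$ at $q_k'$. Since $k|x_k-x_k'|^2\to0$,
\eqref{eq:geo} and \eqref{eq:p0} show that, for large $k$,
\begin{align*}
\langle\nabla\phi(x_k),p_k+\nabla\psi(q_k)\rangle+f^-(q_k,y_k)&<0
\quad\text{if }q_k\in\Sigma,\\
\langle\nabla\phi(x_k'),p_k\rangle+f^-(q_k',y_k')&>0
\quad\text{if }q_k'\in\Sigma .
\end{align*}
So the boundary alternative eventually fails for the test functions that define
these jets. The interior inequalities therefore hold, and in the limit
\[
a_k+\partial_t\psi+H^-(q_k,y_k,p_k+\nabla\psi,A_k+D^2\psi)\ \ge\ 0\ \ge\
a_k+H^-(q_k',y_k',p_k,A_k'),
\]
with the derivatives of $\psi$ taken at $q_k$. The matrix inequality of Lemma
\ref{lem:CI}, applied to the columns of $\sigma$ and $\sigma'$, gives
\[
H^-(q_k,y_k',p_k,A_k)-H^-(q_k',y_k',p_k,A_k')\le\rho_k(q_k,q_k').
\]
As $y_k>y_k'$ for large $k$, we conclude from \eqref{eq:str} that
\[
0\le\partial_t\psi+K\big(y_k-y_k'+|\nabla\psi|+|D^2\psi|\big)+\rho_k(q_k,q_k').
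\]
Letting $k\to\infty$ contradicts \eqref{eq:strict}.
\end{proof}

\subsection{Existence result}

\begin{dfn}
A smooth function $\varphi$ is a \emph{strict supersolution at} $q\in Q$ if
\[
\cL^-\varphi(q)<0,\qquad \cN^-\varphi(q)<0\ \text{ if }q\in\Sigma,\qquad
\varphi(q)>\Phi(x)\ \text{ if }t=T .
\]
An \emph{upper barrier} is a minimum $h$ of finitely many smooth functions,
called its \emph{pieces}, each of which is a strict supersolution at every point
where it equals $h$. A \emph{lower barrier} is defined with a maximum and the
reverse inequalities.
\end{dfn}

The minimum of two upper barriers is clearly an upper barrier.

\begin{thm}\label{thm:perron}
Assume (H1)--(H4). Problem \eqref{eq:PDE} has a unique viscosity solution $w^-$.
It is the pointwise infimum of the upper barriers and the pointwise supremum of
the lower barriers.
\end{thm}

\begin{proof}
Call the infimum $\overline w$ and the supremum $\underline w$. Each claim below
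about upper barriers has a counterpart for lower barriers, proved by reversing
the signs.

\textbf{First Step: upper barriers exist, and $\overline w(T,\cdot)\le\Phi$.}
Given $\varepsilon>0$, take a polynomial $\Psi_0$ with
$\Phi<\Psi_0<\Phi+\varepsilon$ on $\overline\cO$, and put
$\Psi:=\Psi_0+\varepsilon\me^{-\mu\phi}$. On $\Sigma$ we have
$\cN^-\Psi=\cN^-(\Psi_0+\varepsilon)-\varepsilon\mu$, which is negative for
large $\mu$. Let $\varphi:=\Psi+C(T-t)\chi$ with $C>0$. By \eqref{eq:str} and
\eqref{eq:chi},
\[
\cL^-\varphi\le\cL^-\Psi-C\ \text{ on }Q,\qquad
\cN^-\varphi\le\cN^-\Psi\ \text{ on }\Sigma .
\]
So $\varphi$ is an upper barrier for large $C$, and
$\varphi(T,\cdot)\le\Phi+2\varepsilon$.

\textbf{Second Step: $\underline w\le\overline w$.}
Let $\varphi$ touch an upper barrier $h$ from below at $q$, with $t<T$. Then it
also touches from below a piece $\varphi_i$ that is a strict supersolution at
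$q$. If $q\in\Sigma$, then $\partial_n\varphi\le\partial_n\varphi_i$ at $q$, so
$\cN^-\varphi(q)<0$. Otherwise $\partial_t\varphi\le\partial_t\varphi_i$,
$\nabla\varphi=\nabla\varphi_i$ and $D^2\varphi\le D^2\varphi_i$ at $q$, so
$\cL^-\varphi(q)<0$. Thus upper barriers are supersolutions, and lower barriers
are subsolutions. Theorem \ref{thm:comp} gives $\underline w\le\overline w$. In
particular both functions are bounded.

\textbf{Third Step: $\overline w$ is a subsolution.}
It is upper semicontinuous, being an infimum of continuous functions. Suppose
that $\varphi$ touches $\overline w$ from above at $q_0$, with $t_0<T$, and that
the subsolution condition fails. This says exactly that $\varphi$ is a strict
supersolution at $q_0$. After adding $|q-q_0|^4$, we may assume that
$\varphi>\overline w$ away from $q_0$. By continuity there is a relatively open
neighborhood $N$ of $q_0$ on which $\varphi-\delta$ is a strict supersolution
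for all small $\delta>0$. Fix such a $\delta$ with $\overline w<\varphi-\delta$
on the compact set $Q\setminus N$.

The open sets $\{h<\varphi-\delta\}$, with $h$ an upper barrier, cover
$Q\setminus N$. Taking the minimum over a finite subcover, we get one upper
barrier $h$ with $h<\varphi-\delta$ on $Q\setminus N$. Then
$h\wedge(\varphi-\delta)$ is an upper barrier, because the new piece attains the
minimum only in $N$. Its value at $q_0$ is less than $\overline w(q_0)$, a
contradiction.

In the same way $\underline w$ is a supersolution. Theorem \ref{thm:comp} gives
$\overline w\le\underline w$. Hence $\overline w=\underline w$ is a viscosity
solution, and by the same theorem it is the only one.
\end{proof}

\section{The game with state constraints and the dynamic programming principle}
\label{sec:game}

In \eqref{eq:PDE} the functions $H$ and $f$ are optimized separately, whereas in
the game one pair $(u,v)$ enters both. Our additional assumption reconciles the
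two.
\begin{itemize}
\item[(H5$^-$)] Each $q\in\Sigma$ satisfies at least one of the following
conditions.
\begin{itemize}
\item[(a)] $\sigma^*(q,u,v)\nabla\phi(x)\ne0$ for all $(u,v)\in U\times V$.
\item[(b)] For all $(y,p,A)$, the functions $\hat H:=H-H^-$ and
$\hat f:=f-f^-$ of $(u,v)$ satisfy
\[
\max_u\min_v\,(\hat H\vee\hat f)\le0\le\max_u\min_v\,(\hat H\wedge\hat f).
\]
\end{itemize}
\end{itemize}
Assumption (H5$^+$) is the same with $H^+$, $f^+$ and $\min_v\max_u$. The
symmetry at the end of Section \ref{sec:pre} turns it into (H5$^-$).

Condition (b) says that the same choices serve for $H$ and for $f$. The proof of
Theorem 21 in \citet{XT} takes this for granted when it selects one map
$\bar\beta$, or one point $\bar u$, for two separate inequalities. For either
sign, (b) holds if $f$ does not depend on $(u,v)$, since then $\hat f=0$. It
also holds if $u=(u^1,u^2)$ and $v=(v^1,v^2)$ range over product spaces, with
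$b,\sigma,g$ depending only on $(u^1,v^1)$ and $f$ only on $(u^2,v^2)$.

\begin{thm}[Main theorem]\label{thm:main}
Assume (H1)--(H4) and (H5$^-$). For each $(t,x)\in Q$ we have
$W^-(t,x)=w^-(t,x)$ almost surely. Thus $W^-$ is deterministic and continuous,
and it is the unique viscosity solution of \eqref{eq:PDE} with the sign $-$.
Moreover, for every stopping time $\tau$ with values in $[t,T]$,
\[
W^-(t,x)=\essinf_{\beta\in\cB_{t,\tau}}\esssup_{u\in\cU_{t,\tau}}
G^{t,x;u,\beta[u]}_{t,\tau}\big[W^-(\tau,X^{t,x;u,\beta[u]}_\tau)\big]
\quad\text{a.s.}
\]
Under (H1)--(H4) and (H5$^+$), the symmetric statements hold for $W^+$.
\end{thm}

We need two lemmas. The first extracts finitely many rules of play from a
barrier, and it is the only place where (H5$^-$) is used.

\begin{lem}\label{lem:cells}
Assume (H1)--(H4) and (H5$^-$), and let $h$ be an upper barrier. There are
$r>0$, a finite Borel partition $(E_j)$ of $Q$, pieces $\varphi_j$ of $h$ with
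$\varphi_j=h$ on $E_j$, and Borel maps $\gamma_j,\gamma_j':U\to V$ with the
following properties, where $N_j:=\{q\in Q:\operatorname{dist}(q,E_j)\le r\}$.
\begin{itemize}
\item[(i)] For all $u$, we have $\cL\varphi_j(\cdot,u,\gamma_j(u))\le0$ on $N_j$
and $\cN\varphi_j(\cdot,u,\gamma_j'(u))\le0$ on $N_j\cap\Sigma$.
\item[(ii)] Either $\gamma_j'=\gamma_j$, or $\sigma^*\nabla\phi$ does not vanish
on $N_j\times U\times V$.
\end{itemize}
For a lower barrier the same holds with points $\bar u_j,\bar u_j'\in U$ in
place of the maps. In that case (i) reads: for all $v$, we have
$\cL\varphi_j(\cdot,\bar u_j,v)\ge0$ on $N_j$ and
$\cN\varphi_j(\cdot,\bar u_j',v)\ge0$ on $N_j\cap\Sigma$.
\end{lem}

\begin{proof}
If $F$ is continuous on $U\times V$ and $\max_u\min_vF<-\varepsilon<0$, there is
a Borel map $\gamma$ with $F(u,\gamma(u))<-\varepsilon$ for all $u$. Indeed, let
$\gamma(u)$ be the first suitable term of a fixed dense sequence in $V$.

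Let $\varphi$ be a piece of $h$ with $\varphi(q)=h(q)$. If $q\notin\Sigma$,
apply this observation to $F=\cL\varphi(q,\cdot)$ and put $\gamma':=\gamma$. If
$q\in\Sigma$ satisfies (a), apply it to $\cL\varphi(q,\cdot)$ to get $\gamma$,
and to $\cN\varphi(q,\cdot)$ to get $\gamma'$. If $q\in\Sigma$ satisfies (b),
put $\gamma':=\gamma$, where $\gamma$ is obtained from
\[
F=(\cL\varphi\vee\cN\varphi)(q,\cdot)
=\big(\hat H+\cL^-\varphi(q)\big)\vee\big(\hat f+\cN^-\varphi(q)\big).
\]
In each case, by uniform continuity, (i) and (ii) hold on a ball of $Q$ centered
at $q$.

Cover each compact set $\{\varphi=h\}$ by finitely many of the concentric balls
of half the radius. Intersect these balls with $\{\varphi=h\}$, and make the
resulting finite cover of $Q$ disjoint. Take $r$ smaller than all the half
radii. For a lower barrier, replace $\vee$ by $\wedge$ and use a maximizer of
$\min_vF(\cdot,v)$ in place of $\gamma$.
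\end{proof}

Fix $(t,x)$ and $\tau$. We say that a pair of controls $(u,v)$, with state
$(X,\eta)$, \emph{follows} the upper barrier $h$ if there are stopping times
$t=\tau_0\le\tau_1\le\cdots$, almost surely equal to $\tau$ from some index on,
and $\mathcal F_{\tau_k}$-measurable choices $\varphi_{j_k}$ of pieces, such
that $\varphi_{j_k}=h$ at $(\tau_k,X_{\tau_k})$ and, on $[\tau_k,\tau_{k+1})$,
\begin{equation}\label{eq:follow}
\cL\varphi_{j_k}(s,X_s,u_s,v_s)\le0\quad\dif s\text{-a.e.},\qquad
\cN\varphi_{j_k}(s,X_s,u_s,v_s)\le0\quad\dif\eta\text{-a.e.}
\end{equation}
For a lower barrier the inequalities \eqref{eq:follow} are reversed.

\begin{lem}\label{lem:ver}
Assume (H1)--(H4). Let $(u,v)$ follow an upper barrier $h$, and let
$\xi\le h(\tau,X_\tau)$ be bounded and $\mathcal F_\tau$-measurable. Then
$G^{t,x;u,v}_{t,\tau}[\xi]\le h(t,x)$ almost surely. For a lower barrier the
same holds with both inequalities reversed.
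\end{lem}

\begin{proof}
Let $(Y,Z)$ solve \eqref{eq:Y} with $Y_\tau=\xi$. On $[\tau_k,\tau_{k+1})$ write
$\varphi=\varphi_{j_k}$, and put $D:=Y-\varphi$ and
$\zeta:=Z-\sigma^*\nabla\varphi$, all evaluated along $(s,X_s,u_s,v_s)$.
Suppressing these arguments, It\^o's formula gives
\[
\dif D=\big[g(\varphi,\sigma^*\nabla\varphi)-g(Y,Z)-\cL\varphi\big]\dif s
+\big[f(\varphi)-f(Y)-\cN\varphi\big]\dif\eta+\langle\zeta,\dif B\rangle .
\]
By Tanaka's formula, (H4) and \eqref{eq:follow}, the positive part $D_+$
satisfies, on this interval,
\[
\dif D_+\ge\one_{\{D>0\}}\dif D\ge-KD_+(\dif s+\dif\eta)
+\one_{\{D>0\}}\big(\langle\zeta,\dif B\rangle-K|\zeta|\dif s\big).
\]
Let $\theta:=K\zeta/|\zeta|$, with $\theta:=0$ where $\zeta=0$, and put
\begin{align*}
\Gamma_s&:=\exp\Big\{K(s-t+\eta_s)+\int_t^s\langle\theta,\dif B\rangle
-\frac12\int_t^s|\theta_{s'}|^2\dif s'\Big\},\\
M_s&:=\int_t^s\Gamma\,\langle\one_{\{D>0\}}\zeta+D_+\theta,\dif B\rangle .
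\end{align*}
Since $\langle\theta,\zeta\rangle=K|\zeta|$, the product rule gives
$\dif(\Gamma D_+)\ge\dif M$ on each $[\tau_k,\tau_{k+1})$.

The continuous process $R_s:=\Gamma_s(Y_s-h(s,X_s))_+$ dominates $\Gamma D_+$ on
$[\tau_k,\tau_{k+1})$ and equals it at $\tau_k$. Hence
$R_s-R_{\tau_k}\ge M_s-M_{\tau_k}$ on $[\tau_k,\tau_{k+1}]$. Summing over $k$,
\[
R_s\ge R_t+M_s\qquad\text{on }[t,\tau].
\]
By (P2) and $|\theta|\le K$ we have $\sup_s\Gamma_s\in L^2$, so
$\sup_sR_s\in L^1$. With $S_i:=\tau\wedge\inf\{s:|M_s|\ge i\}$, dominated
convergence gives $\E[R_t]\le\E[R_{S_i}]\to\E[R_\tau]=0$. Thus $Y_t\le h(t,x)$.

For a lower barrier, take $D:=\varphi-Y$, $\zeta:=\sigma^*\nabla\varphi-Z$ and
$R:=\Gamma(h-Y)_+$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
We use the objects of Lemma \ref{lem:cells}, and write $j(q)$ for the index with
$q\in E_{j(q)}$. Put $\tau_0:=t$ and $j_0:=j(t,x)$.

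\textbf{First Step.} \emph{For each upper barrier $h$ there is
$\beta\in\cB_{t,\tau}$ such that $(u,\beta[u])$ follows $h$ for all
$u\in\cU_{t,\tau}$.}

Given $u$, start with $v^0:=\gamma_{j_0}(u)$. Once $v^k$ is defined, let $X^k$
be the state of $(u,v^k)$, and put
\begin{equation}\label{eq:rec}
\tau_{k+1}:=\tau\wedge\inf\big\{s\ge\tau_k:
|(s,X^k_s)-(\tau_k,X^k_{\tau_k})|\ge r\big\},\qquad
j_{k+1}:=j(\tau_{k+1},X^k_{\tau_{k+1}}).
\end{equation}
Let $v^{k+1}$ equal $v^k$ before $\tau_{k+1}$ and $\gamma_{j_{k+1}}(u)$ from then
on. Finally let $v$ equal $v^k$ on $[t,\tau_{k+1})$ for each $k$, and a fixed
point of $V$ from $\sup_k\tau_k$ on. By (P1), the state $X$ of $(u,v)$ equals
$X^k$ on $[t,\tau_{k+1}]$. Its paths are uniformly continuous, so almost surely
$\tau_k=\tau$ for large $k$. Also $(s,X_s)\in N_{j_k}$ on $[\tau_k,\tau_{k+1}]$.

Now define
\[
\beta[u]_s:=
\begin{cases}
\gamma'_{j_k}(u_s)&\text{if }\tau_k\le s<\tau_{k+1}\text{ and }
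X_s\in\partial\cO,\\
v_s&\text{otherwise.}
\end{cases}
\]
By Lemma \ref{lem:cells}(ii) and (P3) we have $\beta[u]\equiv v$, so the state
$(X,\eta)$ is unchanged. Lemma \ref{lem:cells}(i) then gives \eqref{eq:follow}.

Suppose that $u\equiv\tilde u$ on $[t,S]$. By (P1) and induction on $k$, the two
constructions give the same $\tau_k\wedge S$, the same $j_k$ on
$\{\tau_k<S\}$, equivalent controls $v^k$ on $[t,S]$, and the same $X^k$ on
$[t,S]$. Hence $\beta[u]\equiv\beta[\tilde u]$ on $[t,S]$, and
$\beta\in\cB_{t,\tau}$.

\textbf{Second Step.} \emph{For each lower barrier $h$ and each
$\beta\in\cB_{t,\tau}$ there is $u'\in\cU_{t,\tau}$ such that $(u',\beta[u'])$
follows $h$.}

Start with the constant control $u^0:=\bar u_{j_0}$. Let $X^k$ be the state of
$(u^k,\beta[u^k])$, and define $\tau_{k+1}$ and $j_{k+1}$ by \eqref{eq:rec}. Let
$u^{k+1}$ equal $u^k$ before $\tau_{k+1}$ and $\bar u_{j_{k+1}}$ from then on.
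Let $u$ equal $u^k$ on $[t,\tau_{k+1})$ for each $k$, and a fixed point of $U$
from $\sup_k\tau_k$ on. Nonanticipativity gives $\beta[u]\equiv\beta[u^k]$ on
$[t,\tau_{k+1}]$, so the state $X$ of $(u,\beta[u])$ equals $X^k$ there. As
before, $\tau_k=\tau$ for large $k$.

Let $u'_s:=\bar u'_{j_k}$ if $\tau_k\le s<\tau_{k+1}$ and $X_s\in\partial\cO$,
and $u'_s:=u_s$ otherwise. By Lemma \ref{lem:cells}(ii) and (P3) we have
$u'\equiv u$. Hence $\beta[u']\equiv\beta[u]$, and the state is unchanged. The
inequalities in Lemma \ref{lem:cells}(i) hold for every $v\in V$, so
$(u',\beta[u'])$ follows $h$.

\textbf{Third Step.}
Let $\underline h$ be a lower barrier and $\overline h$ an upper barrier, so that
$\underline h\le w^-\le\overline h$. The first two steps and Lemma
\ref{lem:ver}, with $\xi=w^-(\tau,X_\tau)$, give
\[
\underline h(t,x)\le\essinf_{\beta\in\cB_{t,\tau}}\esssup_{u\in\cU_{t,\tau}}
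G^{t,x;u,\beta[u]}_{t,\tau}\big[w^-(\tau,X^{t,x;u,\beta[u]}_\tau)\big]
\le\overline h(t,x)\quad\text{a.s.}
\]
By Theorem \ref{thm:perron}, both outer terms tend to $w^-(t,x)$ along suitable
sequences of barriers. So the middle term equals $w^-(t,x)$ almost surely. For
$\tau=T$ this says that $W^-(t,x)=w^-(t,x)$. For general $\tau$ it is then the
DPP.
\end{proof}

\begin{rmk}
Since $H^-\le H^+$ and $f^-\le f^+$, the solution $w^+$ of the upper equation is
a supersolution of the lower one, and so $w^-\le w^+$. Under (H5$^-$) and
(H5$^+$) we get $W^-\le W^+$, and the game has a value if moreover $H^-=H^+$ and
$f^-=f^+$.

For arbitrary data satisfying (H1)--(H4), give each player a second copy of the
control, and let the second copies replace the first in $f$ only. This leaves
\eqref{eq:PDE} unchanged and enforces (b). So $w^-$ and $w^+$ are always the
lower and upper values of this enlarged game.
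\end{rmk}

\section{Appendix: Two counterexamples}\label{sec:app}

In both examples $\cO$ is the open unit ball, $\phi(x)=(1-|x|^2)/2$, $d=1$,
$U=\{0,1\}$, $V$ is a single point, $\Phi=0$ and $f=1-u$. All the assumptions of
\citet{XT} are satisfied.

\begin{ex}[The Neumann condition fails]\label{ex:1}
Let $n=1$, $b=u$, $\sigma=0$ and $g=0$. Then
\[
X_s=1\wedge\Big(x+\int_t^su_{s'}\dif s'\Big),\qquad
\dif\eta_s=u_s\one_{\{X_s=1\}}\dif s .
\]
So $f\dif\eta=0$ for every control, and $W^-=0$. The function
$\varphi(t,x)=(x-1)/2$ touches $W^-$ from below at $(t,1)$. At this point
\[
\cL^-\varphi=\max_u\frac u2=\frac12>0,\qquad
\cN^-\varphi=-\frac12+\max_u(1-u)=\frac12>0 .
\]
Hence $W^-$ is not a supersolution of \eqref{eq:PDE}. Here $\eta$ is absolutely
continuous, so it makes no difference whether equivalent controls are
identified.
\end{ex}

\begin{ex}[The value is discontinuous]\label{ex:2}
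Let $n=2$, $b(x)=x$, $\sigma(x)=x^{(2)}x$ and $g=u$, where $x^{(2)}$ is the
second coordinate of $x$. The state is uncontrolled, and
\[
J=\E\Big[\int_t^Tu_s\dif s+\int_t^T(1-u_s)\dif\eta_s\,\Big|\,\mathcal F_t\Big].
\]
Starting from $(1,0)$, we have $X_s=(1,0)$ and $\eta_s=s-t$. So
$W^-(t,(1,0))=T-t$.

Now let $|x|=1$ and $x^{(2)}\ne0$. Since
$\dif X=X(\dif s+X^{(2)}\dif B-\dif\eta)$, we have
\[
X_s=x\exp\Big\{\int_t^s\big(1-\tfrac12|X^{(2)}_{s'}|^2\big)\dif s'
+\int_t^sX^{(2)}\dif B-\eta_s\Big\}.
\]
As $|X|\le1$, this gives $\E[\eta_T|\mathcal F_t]\ge(T-t)/2$. It also shows that
$\sigma^*\nabla\phi(X)=-X^{(2)}|X|^2$ never vanishes. By (P3), $X$ spends no
Lebesgue time on $\partial\cO$. Take $u_s=\one_{\{|X_s|<1-\delta\}}$ and let
$\delta\downarrow0$. We obtain
\[
W^-(t,x)\ge T-t+\E[\eta_T|\mathcal F_t]\ge\tfrac32(T-t).
\]
Thus $W^-(t,\cdot)$ is discontinuous at $(1,0)$ for $t<T$. Under (H1)--(H4)
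alone, therefore, no change of the boundary condition can make the value a
continuous viscosity solution in general.
\end{ex}

\end{document}
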